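\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sN}{\mathsf N}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Minimax Estimation of Coordinate Variances from Stochastic Gradient Descent Iterates in Growing Dimension}
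\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normal confidence intervals for the coordinates of an averaged stochastic gradient descent (SGD) estimate require the diagonal of its asymptotic covariance. For $n$ steps of size $i^{-\alpha}$ in fixed dimension, the best rate attainable from the iterates alone is known to be $n^{-(1-\alpha)/2}$. We let the dimension $d$ grow, assuming four noise moments, no sparsity, and a standard bound on the bias of averaging, which is automatic for least squares.

First, we give a median batch-means estimator that estimates all $d$ variances with maximal error of order $\sqrt{\log(2d)\log n/n^{1-\alpha}}+\sqrt{d/n^\alpha}$, using $O(d)$ operations per step. For least squares it gives asymptotically exact intervals with $d$ as large as $n^{1-\epsilon}$. Second, we prove that this rate is minimax, including both logarithms, when $d$ exceeds $n^{1-\alpha}$ by a polynomial factor. When $d$ is below $n^{1-\alpha}$ by a polylogarithmic factor, a second estimator removes the factor $\log n$, and the resulting rate is again minimax.
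\end{abstract}

\section{Introduction}
Many statistical parameters are defined as the minimizer $x^*\in\R^d$ of a population loss $F(x)=\E f(x,\zeta)$. Given independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$, \emph{stochastic gradient descent} approximates $x^*$ by
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\zeta_i).
\end{equation}
Let $\eta_i$ be of order $i^{-\alpha}$ with $\alpha\in(1/2,1)$. The average of $n$ iterates is then asymptotically normal with covariance $\Sigma/n$ \cite{PJ}, where
\[
\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad S=\E[\nabla f(x^*,\zeta)\nabla f(x^*,\zeta)^\top].
\]
To turn this limit into a confidence interval for $x_j^*$, one has to estimate $\Sigma_{jj}$.

Chen, Lee, Tong and Zhang \cite{CLTZ} showed that the iterates alone suffice for this. The expected operator-norm error of their batch-means estimator has a bound with leading term $C_d\,n^{-(1-\alpha)/4}$, where $C_d\asymp d$ in regression models \cite[Theorem 4.3 and Corollary 4.5]{CLTZ}. This bound tends to zero only if $d$ is smaller than $n^{1/8}$. For fixed $d$ the rate has since been improved to $n^{-(1-\alpha)/2}$, which is optimal \cite{WZLW,NH,BNS}. These improvements do not say what happens when $d$ grows.

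We determine the effect of the dimension on the entries of $\Sigma$. Write
\[
T=n^{1-\alpha},\qquad \rho=\sqrt{d/n^{\alpha}}.
\]
Theorem \ref{thm:minimax} shows that, for each fixed $\delta>0$, the minimax risk among all estimators based on the iterates is
\begin{equation}\label{eq:main}
\inf_{\widehat\Sigma}\,\sup\,\E\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\asymp
\begin{cases}
\sqrt{\log(2d)/T}+\rho,& d\le cT/\log^3n,\\[2pt]
\sqrt{\log(2d)\log n/T}+\rho,& d\ge T^{1+\delta}.
\end{cases}
\end{equation}
The same holds for the diagonal alone. Compared with \cite{CLTZ}, the factor $d$ in the leading term is replaced by logarithms and the exponent of $n$ is doubled. The result covers $d$ up to order $n^{\alpha-1/2}$ for smooth strongly convex losses, and up to order $n^\alpha$ for least squares.

Two features of \eqref{eq:main} do not appear in fixed dimension. The factor $\sqrt{\log n}$, which arises from the batch length in \cite{WZLW} and is avoided in \cite{NH}, cannot be avoided once $d$ is polynomially larger than $T$. The term $\rho$ is necessary because a high-dimensional trajectory may never come closer to $x^*$ than a constant multiple of $\rho$.

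The upper bounds come from two estimators.
\begin{enumerate}
\item The \emph{median batch-means estimator} attains the second rate in \eqref{eq:main} in every admissible dimension. For all $d$ variances it needs $O(d)$ operations per step and $O(d\log (2d))$ memory.
\item The \emph{iterated regression estimator} attains the first rate. It stores $d\times d$ matrices and requires a lower bound on $S$.
\end{enumerate}

\subsection{Some related works on covariance estimation}
Zhu, Chen and Wu \cite{ZCW} made the batch-means estimator fully online, with rate $n^{-(1-\alpha)/4}$. Wei, Zhu, Lyu and Wu \cite{WZLW} reduced its bias and obtained $\sqrt{\log n/T}$ under eight moments. Ni and Huo \cite{NH} regressed increments on iterates to obtain $T^{-1/2}$ under sub-Gaussian noise, and gave a matching lower bound. Belomestny, Naumov and Samsonov \cite{BNS} proved a scalar version of that bound. All these rates are for fixed $d$. In that case we recover the exponent of \cite{NH} and do not improve it.

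In growing dimension, Agrawalla, Balasubramanian and Ghosal \cite{ABG} construct intervals for least squares when $n\gtrsim d^{1+\delta}$. They study the last iterate, whose variance is not given by $\Sigma$. Methods with a fixed number of batches, as in \cite{SS}, give intervals without estimating $\Sigma$ consistently.

Several of our tools are borrowed. The linear oracle sequence and the moment recursion follow \cite{PJ,BM,CLTZ}. Adding products of neighboring batch means is a form of the flat-top lag window \cite{PR}, and is close to the correction in \cite{WZLW}. Taking a median over groups goes back to \cite{NY}. Our second estimator starts from the regression of \cite{NH} and uses fresh data in each matrix product, as is done for polynomial functionals in \cite{KV}. The lower bound for large $d$ uses the second-moment method for Gaussian covariance mixtures; see, e.g., \cite{CMW}.

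\subsection{Notations and organization of the paper}
We write $\|\cdot\|_2$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. The coordinate vectors are $\be_j$. Let $\cF_i=\sigma(\zeta_1,\dots,\zeta_i)$ and $\E_i=\E(\cdot\mid\cF_i)$.

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $\alpha,\eta,\mu,L$ below, and on $\tau,\delta$ where these occur. \emph{They never depend on $d$.} Throughout, $n$ exceeds a threshold that depends on the same parameters.

Sections \ref{sec:back} and \ref{sec:ass} give the setting and bounds on the iterates. Section \ref{sec:est} presents the estimators, Section \ref{sec:mm} the minimax rates, and Section \ref{sec:conc} the remaining questions. Proofs are in the appendices.

\section{Background}\label{sec:back}
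Let $\xi(x,\zeta)=\nabla F(x)-\nabla f(x,\zeta)$ be the gradient noise and $S(x)=\E[\xi(x,\zeta)\xi(x,\zeta)^\top]$, so that $S=S(x^*)$. Put $\Delta_i=x_i-x^*$, $\xi_i=\xi(x_{i-1},\zeta_i)$ and $r_i=\nabla F(x_i)-A\Delta_i$. Then \eqref{eq:sgd} reads
\begin{equation}\label{eq:g}
g_i:=\frac{x_{i-1}-x_i}{\eta_i}=A\Delta_{i-1}+r_{i-1}-\xi_i .
\end{equation}
An estimator may use $x_0,\dots,x_n$ and the step sizes. It has no access to the samples or to Hessians. We keep in mind the two models of \cite{CLTZ}, with $\zeta=(a,y)$.

\begin{example}[Linear regression]\label{ex:lin}
Let $f(x,\zeta)=(a^\top x-y)^2/2$ with $\E aa^\top\succeq\mu I$. Suppose that $y-a^\top x^*$ and all projections $u^\top a$, $\|u\|_2=1$, have eighth moments bounded by a constant. The model may be misspecified.
\end{example}

\begin{example}[Logistic regression]\label{ex:log}
Let $f(x,\zeta)=\log(1+e^{-ya^\top x})+\mu\|x\|_2^2/2$ with $y\in\{-1,1\}$, under the same moment condition on $a$. The ridge term provides global strong convexity.
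\end{example}

\section{Assumptions and Error Bounds}\label{sec:ass}
The next three assumptions are in force throughout.

\begin{assumption}[Objective]\label{a:F}
$F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, $A$ exists, and
$\|\nabla F(x)-A(x-x^*)\|_2\le H\|x-x^*\|_2^2$ for all $x$.
\end{assumption}

\begin{assumption}[Noise]\label{a:xi}
For all $x=x^*+\Delta$ and all unit vectors $u$, we have $\E\xi(x,\zeta)=0$ and
\[
\E(u^\top\xi(x,\zeta))^4\le L^4(1+\|\Delta\|_2)^4,\qquad \|S(x)-S\|\le L(\|\Delta\|_2+\|\Delta\|_2^2).
\]
\end{assumption}

\begin{assumption}[Step sizes]\label{a:step}
We have $\eta_i=\eta(i+i_0)^{-\alpha}$ with $\alpha\in(1/2,1)$, $1\le i_0\le n$ and $d\eta_0\le c_0$, for a sufficiently small $c_0=c_0(\alpha,\eta,\mu,L)$. The starting point is deterministic and $\|\Delta_0\|_2^2\le Ld$.
\end{assumption}

Assumption \ref{a:xi} is the noise condition of \cite{CLTZ}, stated for each direction so that $L$ need not grow with $d$. The stability condition $d\eta_0\le c_0$ also appears there. We meet it through the shift $i_0$, and it forces $\rho\lesssim1$. The bound involving $H$ holds for a Lipschitz Hessian, as assumed in \cite{NH}. In \cite{CLTZ} such a condition is listed only for the plug-in estimator, although the batch-means proof also uses a remainder of this order. Appendix \ref{app:ex} shows that $H=0$ in Example \ref{ex:lin} and that $H$ is bounded in Example \ref{ex:log}.

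For the sharp rates we also use the condition
\begin{equation}\label{eq:B}
H\rho^2\le Ln^{-1/2},\qquad\text{that is,}\qquad Hd\le Ln^{\alpha-1/2}.
\end{equation}
Here $H\rho^2$ is the usual bound on the bias of the averaged iterate, so \eqref{eq:B} says that this bound is at most of the order of the standard error. It holds for fixed $d$ and $H$ when $n$ is large, and it always holds for least squares.

Set
\[
h=\eta_n,\qquad t_i=\sum_{j=1}^i\eta_j,\qquad \kappa_i=\frac1{\eta_i}-\frac1{\eta_{i-1}},\qquad b_0=\Big\lceil\frac{6\log n}{\mu h}\Big\rceil .
\]
Then $nh\asymp t_n\asymp T$, $dh\asymp\rho^2$ and $h\lesssim1/T$. Also $0\le\kappa_i\le(\alpha/\eta)(i-1+i_0)^{\alpha-1}$. A small $c_0$ makes $i_0$ large, so we may assume that $c_0\le\min\{1/64,\mu/(2L^2)\}$ and that $\kappa_i\le1/2$ for all $i\ge1$.

\begin{lemma}\label{lem:mom}
For $0\le s\le i\le n$,
\[
\E_s\|\Delta_i\|_2^4\le e^{-\mu(t_i-t_s)}\|\Delta_s\|_2^4+Cd^2\eta_s^2 .
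\]
The event $\cE=\{\max_{i\le n}\|\Delta_i\|_2\le n\}$ has probability at least $1-C/n$.
\end{lemma}

The next lemma gives bounds in each fixed direction after a short burn-in. Fix $\tau\in(0,1)$ and a time $s\ge\tau n$. For a random vector $X$ define
\[
|X|_p=(\E_s\|X\|_2^p)^{1/p},\qquad [X]_p=\sup_{\|u\|_2=1}|u^\top X|_p .
\]
Define the oracle sequence by $U_{s+b_0}=0$ and $U_i=(I-\eta_iA)U_{i-1}+\eta_i\xi_i$.

\begin{lemma}\label{lem:dir}
On the event $\{\|\Delta_s\|_2\le n\}$, the following hold.
\begin{enumerate}[1)]
\item For $s+b_0\le i\le n$,
\[
|\Delta_i|_4\lesssim\rho,\quad |r_i|_2\lesssim H\rho^2,\quad \E_s\|S(x_i)-S\|\lesssim\rho,\quad [\xi_{i+1}]_4\lesssim1,\quad [U_i]_4\lesssim\sqrt h .
\]
\item For $s+2b_0\le i\le n$, we have $|\Delta_i-U_i|_2\lesssim H\rho^2+n^{-6}$.
\item For an integer interval $\cI=(e,e']$ with $s+2b_0\le e<e'\le n$,
\[
\sum_{i\in\cI}\Delta_{i-1}=A^{-1}\sum_{i\in\cI}\xi_i-A^{-1}\Big(\frac{U_{e'}}{\eta_{e'}}-\frac{U_e}{\eta_e}\Big)+R_\cI,
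\qquad [R_\cI]_2\lesssim|\cI|\Big(\frac{\sqrt h}T+H\rho^2\Big).
\]
\item Under \eqref{eq:B}, $\E_s[(u^\top\Delta_i)^2(1+\|\Delta_i\|_2^2)]\lesssim h$ for $s+2b_0\le i\le n$ and unit $u$.
\end{enumerate}
\end{lemma}

\section{Estimators for Entries of the Asymptotic Covariance}\label{sec:est}
Both estimators have the same outer structure. Take an odd integer $K$, and let $N=\lfloor n/(2K)\rfloor$ and $s_k=n-(K+1-k)N$. The $k$-th \emph{group} is the time interval $(s_k,s_{k+1}]$, which lies in the second half of the run. Each group produces a matrix $\widehat\Sigma^{(k)}$. For unit vectors $u,v$, we estimate $u^\top\Sigma v$ by
\[
\widehat\sigma(u,v)=\operatorname{median}\{u^\top\widehat\Sigma^{(k)}v:1\le k\le K\},\quad\text{truncated to }[-L^2/\mu^2,L^2/\mu^2].
\]
The target lies in this interval because $\|S\|\le L^2$. We write $\widehat\Sigma_{jk}=\widehat\sigma(\be_j,\be_k)$.

Let $\cV$ be any set of pairs of unit vectors with $2\log|\cV|+4\le K$, and let
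$\mathrm{Err}=\max_{(u,v)\in\cV}|\widehat\sigma(u,v)-u^\top\Sigma v|$. Our bounds have the form
\begin{equation}\label{eq:acc}
\E\,\mathrm{Err}\le C\varepsilon,\qquad \Pr(\mathrm{Err}>Cy\varepsilon)\le y^{-K/2}+C/n\quad\text{for all }y\ge1 .
\end{equation}

\subsection{Median batch-means estimator}
Choose a batch size $b\ge b_0$ and let $M=\lfloor N/b\rfloor-2$. In the group starting at $s=s_k$, put $e_l=s+(l+2)b$. For $1\le l\le M$ let $\overline X_l=b^{-1}\sum_{i=e_{l-1}}^{e_l-1}x_i$, and let $\overline X$ be the average of these batch means. Define
\begin{equation}\label{eq:bm}
\widehat\Sigma^{(k)}=\frac bM\sum_{\substack{1\le l,l'\le M\\|l-l'|\le1}}(\overline X_l-\overline X)(\overline X_{l'}-\overline X)^\top .
\end{equation}
The diagonal of \eqref{eq:bm} is determined by the first and last batch means and by the coordinatewise running sums of $\overline X_l$, $\overline X_l^2$ and $\overline X_l\overline X_{l-1}$. All variances therefore cost $O(d)$ operations per step and $O(Kd)$ memory.

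\begin{theorem}[Error rate of the median batch-means estimator]\label{thm:bm}
If $b\ge b_0$ and $Kb\le n/8$, then \eqref{eq:acc} holds with
\[
\varepsilon=\sqrt{Kb/n}+\rho+H\rho^2\sqrt b .
\]
\end{theorem}

Under \eqref{eq:B} the first term dominates the third, up to a constant. Since $b_0/n\asymp\log n/T$, we obtain the following.

\begin{corollary}\label{cor:bm}
Assume \eqref{eq:B}. Take $b=b_0$, and let $K$ be the least odd integer with $K\ge4\log d+4$. Then
\[
\E\|\widehat\Sigma-\Sigma\|_\infty\lesssim\sqrt{\frac{\log(2d)\log n}{n^{1-\alpha}}}+\sqrt{\frac d{n^\alpha}} .
\]
\end{corollary}

For confidence intervals, fix a burn-in fraction $\tau\in(0,1)$, and let $\bar x$ be the average of the $n'$ iterates $x_i$ with $\tau n\le i<n$. Let $z_{q/2}$ be the upper $q/2$ quantile of the standard normal law.

\begin{corollary}\label{cor:ci}
Suppose that $d=o(n^\alpha)$, $Hd=o(n^{\alpha-1/2})$, and $\min_j\Sigma_{jj}$ is bounded away from zero. With $\widehat\Sigma$ as in Corollary \ref{cor:bm},
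\[
\max_{j\le d}\Big|\Pr\Big(|\bar x_j-x_j^*|\le z_{q/2}\sqrt{\max\{\widehat\Sigma_{jj},0\}/n'}\Big)-(1-q)\Big|\to0 .
\]
\end{corollary}

In linear regression, any $d\le n^{1-\epsilon}$ is covered by taking $\alpha>\max\{1/2,1-\epsilon\}$ and $i_0$ a suitable multiple of $d^{1/\alpha}$.

\subsection{Iterated regression estimator}
Suppose now that $S\succeq\mu I$. Let $G=\int_0^\infty e^{-tA}Se^{-tA}\,dt$. Then $AG+GA=S$, and hence
\begin{equation}\label{eq:lyap}
\Sigma=GA^{-1}+A^{-1}G .
\end{equation}
Put $\gamma=1-\mu/(2L^2)$ and $m=\lceil\log n/\log(1/\gamma)\rceil$. Starting at the beginning of a group, form $m+1$ consecutive \emph{segments}. Segment $j$ consists of $2b_0$ discarded steps followed by an interval $\cI_j$, where
\[
|\cI_j|=\Big\lfloor\frac N{4(m+1-j)^2}\Big\rfloor\quad(j\le m),\qquad|\cI_{m+1}|=\lfloor N/4\rfloor .
\]
For $i\in\cI_j$, let $z_i$ be $x_{i-1}$ minus its average over $i\in\cI_j$. With $\theta_j=\sum_{i\in\cI_j}\eta_i$, the matrices
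\[
P_j=\theta_j^{-1}\sum_{i\in\cI_j}z_iz_i^\top,\qquad Q_j=\theta_j^{-1}\sum_{i\in\cI_j}z_ig_i^\top
\]
estimate $G$ and $GA$. We solve $GAW=G$ iteratively, with a new segment at each iteration:
\[
W_0=0,\qquad W_j=W_{j-1}+L^{-2}(P_j-Q_jW_{j-1}),\qquad \widehat\Sigma^{(k)}=P_{m+1}W_m+W_m^\top P_{m+1}.
\]

\begin{theorem}[Error rate of the iterated regression estimator]\label{thm:reg}
Assume \eqref{eq:B} and $S\succeq\mu I$. There is a constant $c_1>0$ such that, if $Kd\log^2n\le c_1T$, the segments fit in their group and \eqref{eq:acc} holds with
\[
\varepsilon=\sqrt{K/T}+\rho .
\]
\end{theorem}

For fixed $d$ all matrix norms are equivalent, so this gives operator-norm error $n^{-(1-\alpha)/2}$ under four moments.

\subsection{Intuition behind the proofs}
By Lemma \ref{lem:dir}, a normalized batch mean is close to $\Xi_l-V_l+V_{l-1}$. Here $\Xi_l$ has covariance close to $\Sigma$, and $V_l$ is the part of the noise of batch $l$ that spills into batch $l+1$. This spillover causes the bias of ordinary batch means. The neighboring products in \eqref{eq:bm} cancel it exactly. The argument involves only two fixed directions, so the dimension enters only through $S(x_i)-S$ and $r_i$. The median then supplies the tail bound needed for many pairs of directions.

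In the second estimator, our bound on the Euclidean error of $W_jv$ grows like $\sqrt d$. The next segment has fresh noise, however, so its contribution in a fixed direction is small as soon as $\|W_jv\|_2$ is bounded. The restriction on $d$ serves only to keep this norm bounded.

\section{Minimax Rates in High Dimension}\label{sec:mm}
Fix $\mu\le1$, $L\ge2$, and step sizes as in Assumption \ref{a:step}. Let $\mathcal P$ be the class of all $d$-dimensional problems (loss, sampling law and starting point) that satisfy Assumptions \ref{a:F}--\ref{a:step}, condition \eqref{eq:B} and $S\succeq\mu I$. For $1\le J\le d$ define
\[
\cR(J)=\inf_{\widehat\Sigma}\sup_{\mathcal P}\E\max_{j\le J}|\widehat\Sigma_{jj}-\Sigma_{jj}| ,
\]
where $\widehat\Sigma$ ranges over all measurable functions of $(x_0,\dots,x_n)$.

\begin{theorem}[Minimax rates]\label{thm:minimax}
For all $1\le J\le d$,
\begin{equation}\label{eq:mm}
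\sqrt{\frac{\log(2J)}{n^{1-\alpha}}}+\sqrt{\frac d{n^\alpha}}\ \lesssim\ \cR(J)\ \lesssim\ \sqrt{\frac{\log(2J)\log n}{n^{1-\alpha}}}+\sqrt{\frac d{n^\alpha}} .
\end{equation}
\begin{enumerate}[1)]
\item If $d\le cT/\log^3n$, for a small constant $c$, then $\cR(J)$ has the order of the left side.
\item If $d\ge T^{1+\delta}$, for a fixed $\delta>0$, then $\cR(J)$ has the order of the right side.
\end{enumerate}
The same statements, with $J=d$, hold for the loss $\|\widehat\Sigma-\Sigma\|_\infty$.
\end{theorem}

The main step is the lower bound in part 2). We couple one coordinate weakly to about $\log n$ randomly oriented eigenvectors of $A$ with distinct eigenvalues. When $d\ge T^{1+\delta}$, the other coordinates carry almost no information about these eigenvectors. What remains is a scalar time series with about $\log n$ unknown weights, and each weight adds order $1/T$ to the squared error in its long-run variance.

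\begin{remark}
The term $\rho$ in Theorems \ref{thm:bm} and \ref{thm:reg} comes only from $S(x)-S$, and the lower bounds for the first terms in \eqref{eq:mm} use $S(x)\equiv I$. On the subclass with constant noise covariance, Theorem \ref{thm:minimax} therefore holds with $\rho$ deleted, and the change of rate is visible for every $\alpha$. In the full class, the factor $\sqrt{\log n}$ is visible when $T^{1+\delta}\le d\le n^{2\alpha-1}$. This range is nonempty for $\alpha>2/3$ and small $\delta$.
\end{remark}

\begin{remark}
Corollary \ref{cor:bm} cannot hold in operator norm. When $d\ge T^{1+\delta}$, Lemma \ref{lem:hide} with $m=1$ and $\nu=0$ shows that $A=I$ cannot be distinguished from a random rank-one perturbation of constant size.
\end{remark}

\section{Conclusions and Future Works}\label{sec:conc}
We found the minimax rate for estimating entries of $\Sigma$ from SGD iterates on both sides of $d=n^{1-\alpha}$. In the window between $cT/\log^3n$ and $T^{1+o(1)}$, our bounds may differ by a factor $\sqrt{\log n}$, and the shape of the transition is open. We also do not know whether Theorem \ref{thm:bm} is sharp when \eqref{eq:B} fails. Finally, both estimators use the horizon $n$ and the constants $\mu$ and $L$, and adaptive versions would be useful.

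\appendix
\section{Verifying the assumptions for the examples}\label{app:ex}
In both examples, $f$ is the sum of a deterministic quadratic and a function $\ell(a^\top x,y)$ with $|\ell''|\le1$ and $|\ell'''|\le1$, derivatives being in the first argument. H\"older's inequality shows that, for unit $u$, the variables $u^\top\xi(x^*,\zeta)$ and $u^\top(\xi(x,\zeta)-\xi(x^*,\zeta))$ have $L^4$ norms at most $C'$ and $C'\|\Delta\|_2$. Here $C'$ depends only on the moment bounds. Expanding $u^\top S(x)u$ and applying Cauchy--Schwarz gives Assumption \ref{a:xi}.

Next, $\mu I\preceq\nabla^2F\preceq\E aa^\top+\mu I$. In Example \ref{ex:lin}, $F$ is quadratic, so $H=0$. In Example \ref{ex:log}, Taylor's formula gives $|u^\top(\nabla F(x)-A\Delta)|\le\E[|u^\top a|(a^\top\Delta)^2]\le C'\|\Delta\|_2^2$.

\section{Supplement to Section \ref{sec:ass}}
\subsection{Proof of Lemma \ref{lem:mom}}
Write $\Delta_i=D_i+\eta_i\xi_i$ with $D_i=\Delta_{i-1}-\eta_i\nabla F(x_{i-1})$, and let $a=\|\Delta_{i-1}\|_2$. The assumptions give
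\[
\|D_i\|_2^2\le(1-2\mu\eta_i+L^2\eta_i^2)a^2\le(1-\mu\eta_i)a^2,\qquad \E_{i-1}\|\xi_i\|_2^4\le d^2L^4(1+a)^4 .
\]
Expand the fourth power. The term linear in $\xi_i$ has conditional mean zero, so
\begin{align*}
\E_{i-1}\|\Delta_i\|_2^4&\le\|D_i\|_2^4+8\eta_i^2\|D_i\|_2^2\,\E_{i-1}\|\xi_i\|_2^2+3\eta_i^4\,\E_{i-1}\|\xi_i\|_2^4\\
&\le(1-\tfrac32\mu\eta_i)a^4+Cd\eta_i^2(a^2+a^4)+Cd^2\eta_i^4(1+a^4)\\
&\le(1-\mu\eta_i)a^4+Cd^2\eta_i^3 .
\end{align*}
The last step uses Young's inequality on the term in $a^2$, and $d\eta_i\le c_0$. Iterate, using $\sum_{j\le i}\mu\eta_j\prod_{l=j+1}^i(1-\mu\eta_l)\le1$, to obtain the first claim. With $s=0$ it gives $\E\|\Delta_i\|_2^4\lesssim d^2\lesssim n^2$. Markov's inequality and a union bound give the second claim. \qed

\subsection{Proof of Lemma \ref{lem:dir}}
For $s\le i\le n$ we have $\eta_i\asymp h$ and $\kappa_i\lesssim1/T$. Let $Y_j^i=\prod_{l=j+1}^i(I-\eta_lA)$. Then $\|Y_j^i\|\le e^{-\mu h(i-j)}$, which is at most $n^{-6}$ if $i-j\ge b_0$.

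1) Lemma \ref{lem:mom} gives $\E_s\|\Delta_i\|_2^4\le n^{-2}+Cd^2h^2\lesssim\rho^4$. The next three bounds follow from the assumptions and $\rho\lesssim1$. For deterministic matrices $B_j$, the inequalities of Burkholder and Minkowski then give
\begin{equation}\label{eq:burk}
\Big[\sum_{s+b_0<j\le n}B_j\xi_j\Big]_4\lesssim\Big(\sum_j\|B_j\|^2\Big)^{1/2}.
\end{equation}
Apply this to $U_i=\sum_{s+b_0<j\le i}\eta_jY_j^i\xi_j$.

2) This follows from 1) and the identity $\Delta_i-U_i=Y^i_{s+b_0}\Delta_{s+b_0}-\sum_{s+b_0<j\le i}\eta_jY_j^ir_{j-1}$.

3) Sum the identity $AU_{i-1}=\xi_i-(U_i/\eta_i-U_{i-1}/\eta_{i-1})+\kappa_iU_{i-1}$ over $\cI$. Then use 1), 2) and $n^{-6}\lesssim\sqrt h/T$.

4) With $D_j$ as in the previous proof,
\[
\|\Delta_j\|_2^2\le(1-\mu\eta_j/2)\|\Delta_{j-1}\|_2^2+Cd\eta_j^2+m_j,\qquad m_j=2\eta_jD_j^\top\xi_j+\eta_j^2(\|\xi_j\|_2^2-\E_{j-1}\|\xi_j\|_2^2).
\]
The $m_j$ are martingale differences. For $j>s+b_0$, Assumption \ref{a:xi} and 1) give $\E_sm_j^2\lesssim h^2+d^2h^4\lesssim h^2$. Iterating from $s+b_0$ yields $\|\Delta_i\|_2^2\le C_1+V$, where $C_1$ is a constant and
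\[
V=n^{-3}\|\Delta_{s+b_0}\|_2^2+\Big|\sum_{s+b_0<j\le i}m_j\prod_{l=j+1}^i(1-\mu\eta_l/2)\Big|,\qquad\E_sV^2\lesssim h .
\]
Either $\|\Delta_i\|_2^2\le2C_1$ or $\|\Delta_i\|_2^2\le2V$. Hence $(u^\top\Delta_i)^2\|\Delta_i\|_2^2\le2C_1(u^\top\Delta_i)^2+4V^2$. Finally, $[\Delta_i]_2\lesssim\sqrt h$ by 1), 2) and \eqref{eq:B}. \qed

\section{Proofs for the Estimators in Section \ref{sec:est}}
\subsection{Reduction to one group}
\begin{lemma}\label{lem:med}
Let $\varepsilon\ge1/n$. Suppose that for each $k$ there is an event $\cE_k\in\cF_{s_{k+1}}$ containing $\cE$ such that
$\E_{s_k}[\one_{\cE_k}|u^\top(\widehat\Sigma^{(k)}-\Sigma)v|]\le\varepsilon$
almost surely, for all unit $u,v$. Then \eqref{eq:acc} holds.
\end{lemma}
\begin{proof}
Fix $u,v$ and $\lambda\ge1$. If $\cE$ occurs and the median has error above $\lambda\varepsilon$, then at least $(K+1)/2$ of the events $\cE_k\cap\{|u^\top(\widehat\Sigma^{(k)}-\Sigma)v|>\lambda\varepsilon\}$ occur. The $k$-th event belongs to $\cF_{s_{k+1}}$, and has probability at most $1/\lambda$ given $\cF_{s_k}$. Successive conditioning and a union bound over subsets of groups and over $\cV$ give
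\[
\Pr(\cE,\ \mathrm{Err}>\lambda\varepsilon)\le|\cV|\,2^K\lambda^{-K/2}.
\]
For $\lambda=4ey$ this is at most $y^{-K/2}\le y^{-2}$. Together with Lemma \ref{lem:mom}, this proves the tail bound. For the expectation, integrate in $y$, and use $\mathrm{Err}\le2L^2/\mu^2$ outside $\cE$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bm}}
Because of the truncation we may assume $H\rho^2\sqrt b\le1$. Note that $M\ge2$ and $M\asymp n/(Kb)$. Fix a group, let $s=s_k$, and work on $\cE_k=\{\|\Delta_s\|_2\le n\}$. For $0\le l\le M$ define
\[
\Xi_l=\frac{A^{-1}}{\sqrt b}\sum_{e_{l-1}<i\le e_l}\xi_i,\qquad V_l=\frac{A^{-1}}{\sqrt b\,\eta_{e_l}}\sum_{e_{l-1}<i\le e_l}\eta_iY_i^{e_l}\xi_i .
\]
Both are $\cF_{e_l}$-measurable and have mean zero given $\cF_{e_{l-1}}$. By \eqref{eq:burk} and $bh\gtrsim1$, we have $[\Xi_l]_4+[V_l]_4\lesssim1$.

Let $Z_l=\Xi_l-V_l+V_{l-1}$ and $\varepsilon'=M^{-1/2}+H\rho^2\sqrt b\le2$. The sum defining $V_l$ equals $U_{e_l}-Y_{e_{l-1}}^{e_l}U_{e_{l-1}}$, and $\|Y_{e_{l-1}}^{e_l}\|\le n^{-6}$. Lemma \ref{lem:dir} 3) therefore gives
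\[
[\sqrt b(\overline X_l-x^*)-Z_l]_2\lesssim\sqrt{bh}/T+H\rho^2\sqrt b+n^{-6}\lesssim\varepsilon' .
\]
The average of $Z_1,\dots,Z_M$ is $M^{-1}(\sum_{l=1}^M\Xi_l-V_M+V_0)$, whose $[\cdot]_2$ norm is $O(M^{-1/2})$. Hence $[\sqrt b(\overline X_l-\overline X)-Z_l]_2\lesssim\varepsilon'$. By Cauchy--Schwarz,
\[
\E_s|u^\top(\widehat\Sigma^{(k)}-\widetilde\Sigma)v|\lesssim\varepsilon',\qquad\text{where}\quad\widetilde\Sigma=\frac1M\sum_{|l-l'|\le1}Z_lZ_{l'}^\top .
\]

Write $Z_l=(\Xi_l-V_l)+V_{l-1}$, where the first summand has index $l$ and the second has index $l-1$, and expand $M\widetilde\Sigma$. The products of summands with equal indices add up to
\[
\sum_{l=1}^{M-1}\Xi_l\Xi_l^\top+V_0V_0^\top+(\Xi_M-V_M)(\Xi_M-V_M)^\top .
\]
Sort the other products by $l'-l$ and by the types of their two factors. This gives at most twelve sums. Each is a sum of martingale differences in the larger index, and these have bounded second moments after multiplication by $u^\top$ and $v$. The same is true of the terms $\Xi_l\Xi_l^\top-\E_{e_{l-1}}\Xi_l\Xi_l^\top$. All these sums contribute $O(M^{-1/2})$ to $\E_s|u^\top(\widetilde\Sigma-\Sigma)v|$, and the boundary terms contribute $O(1/M)$. Finally,
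\[
\E_{e_{l-1}}\Xi_l\Xi_l^\top-\Sigma=\frac1b\sum_{e_{l-1}<i\le e_l}A^{-1}\,\E_{e_{l-1}}[S(x_{i-1})-S]\,A^{-1}
\]
has expected operator norm $O(\rho)$. Thus $\E_s|u^\top(\widehat\Sigma^{(k)}-\Sigma)v|\lesssim\varepsilon'+\rho$ on $\cE_k$, and Lemma \ref{lem:med} applies. \qed

\subsection{Proof of Corollary \ref{cor:ci}}
Take any sequence $j=j_n$. Apply Lemma \ref{lem:dir} with $s=\lceil\tau n/2\rceil$, on the $\cF_s$-measurable event $\{\|\Delta_s\|_2\le n\}$, whose probability tends to one. Part 3) gives
\[
\sqrt{n'}(\bar x_j-x_j^*)=\frac1{\sqrt{n'}}\sum_{n-n'<i\le n}\be_j^\top A^{-1}\xi_i+O_P(T^{-1/2}+\sqrt nH\rho^2).
\]
The remainder tends to zero. By part 1), the martingale has conditional variance $\Sigma_{jj}+O_P(\rho)$, and the fourth moments of its increments add up to $O(1/n)$. The martingale central limit theorem shows that it converges to $\cN(0,1)$ after division by $\Sigma_{jj}^{1/2}$. Corollary \ref{cor:bm} and Slutsky's theorem finish the proof. \qed

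\subsection{Proof of Theorem \ref{thm:reg}}
\begin{lemma}\label{lem:seg}
Assume \eqref{eq:B}. Consider a segment that starts at time $s\ge n/2$, with interval $\cI$, matrices $P,Q$, and $R:=|\cI|h\ge1$. On $\{\|\Delta_s\|_2\le n\}$, for $D\in\{P-G,\,Q-GA\}$ and all unit $u,w$,
\[
\E_s|u^\top Dw|\lesssim R^{-1/2}+\rho,\qquad\E_s\|Dw\|_2\lesssim\sqrt{d/R}+\rho .
\]
\end{lemma}
\begin{proof}
For a random matrix $D$, let $\sN(D)$ be the supremum over unit $u,w$ of $\max\{\E_s|u^\top Dw|,\,d^{-1/2}\E_s\|Dw\|_2\}$. For random vectors $X,X'$ and deterministic matrices $B,B'$, this seminorm satisfies
\[
\sN(D)\le\sup_{u,w}|u^\top Dw|_2,\qquad\sN(XX'^\top)\le[X]_2[X']_2,\qquad\sN(BDB')\le\|B\|\|B'\|\sN(D).
\]
It suffices to write each error as $D'+D''$ with $\sN(D')\lesssim R^{-1/2}$ and $\E_s\|D''\|\lesssim\rho$. All sums below run over $i\in\cI$. Note that $\theta=\sum\eta_i\asymp R\lesssim T$.

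Let $\bar\Delta=|\cI|^{-1}\sum\Delta_{i-1}$, so that $z_i=\Delta_{i-1}-\bar\Delta$. By Lemma \ref{lem:dir} and \eqref{eq:B}, each of $[\bar\Delta]_2$, $[z_i-U_{i-1}]_2$ and $|r_{i-1}|_2$ is $O(|\cI|^{-1/2})=O(\sqrt{h/R})$. Hence $[z_i]_2\lesssim\sqrt h$, and $P^U=\theta^{-1}\sum U_{i-1}U_{i-1}^\top$ satisfies $\sN(P-P^U)\lesssim R^{-1/2}$.

With $U=U_{i-1}$ and $\widetilde U=(I-\eta_iA)U$,
\[
\frac{U_iU_i^\top}{\eta_i}-\frac{UU^\top}{\eta_{i-1}}=-AUU^\top-UU^\top A+\kappa_iUU^\top+\eta_iAUU^\top A+\widetilde U\xi_i^\top+\xi_i\widetilde U^\top+\eta_i\xi_i\xi_i^\top .
\]
Summing gives $AP^U+P^UA-S=E'+E''$, where $E''=\theta^{-1}\sum\eta_i(S(x_{i-1})-S)$ satisfies $\E_s\|E''\|\lesssim\rho$. The matrix $\theta E'$ collects the two boundary terms, the terms $\kappa_iUU^\top+\eta_iAUU^\top A$, and the martingale differences $\widetilde U\xi_i^\top+\xi_i\widetilde U^\top$ and $\eta_i(\xi_i\xi_i^\top-S(x_{i-1}))$. Bounding them in this order,
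\[
|u^\top E'w|_2\lesssim R^{-1}\big(1+R(T^{-1}+h)+\sqrt R+\sqrt{Rh}\big)\lesssim R^{-1/2}.
\]
Since $P^U-G=\int_0^\infty e^{-tA}(E'+E'')e^{-tA}\,dt$, the claim for $P$ follows.

By \eqref{eq:g} and $\sum z_i=0$,
\[
Q-PA=\theta^{-1}\sum z_ir_{i-1}^\top-\theta^{-1}\sum\Delta_{i-1}\xi_i^\top+\theta^{-1}\bar\Delta\sum\xi_i^\top .
\]
The first and third terms have seminorm $O(R^{-1/2})$ and $O(R^{-1})$ by the bounds above. The second is a martingale sum, and Lemma \ref{lem:dir} 4) gives $\E_s(u^\top\Delta_{i-1}\,\xi_i^\top w)^2\lesssim h$. Its seminorm is therefore $O(R^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
The intervals $\cI_j$ have total length less than $3N/4$. The number of discarded steps is $2b_0(m+1)\lesssim n\log^2n/T$, which is at most $N/4$ if $c_1$ is small. So the segments fit. Moreover $R_j=|\cI_j|h$ satisfies
\begin{equation}\label{eq:Rj}
R_j\gtrsim\frac T{K(m+1-j)^2}\gtrsim\frac d{c_1}\quad(j\le m),\qquad R_{m+1}\gtrsim\frac TK .
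\end{equation}

From $\mu I\preceq S\preceq L^2I$ we get $(\mu/2)I\preceq A^{1/2}GA^{1/2}\preceq(L^2/2)I$. Hence the matrix
$B=I-L^{-2}GA=A^{-1/2}(I-L^{-2}A^{1/2}GA^{1/2})A^{1/2}$ satisfies $\|B^j\|\le\sqrt{L/\mu}\,\gamma^j$.
Fix a unit vector $v$ and put $w_j=W_jv$. The recursion for $W_j$ gives
\begin{equation}\label{eq:unroll}
w_j-A^{-1}v=-B^jA^{-1}v+L^{-2}\sum_{l=1}^jB^{j-l}\varphi_l,\qquad\varphi_l=(P_l-G)v-(Q_l-GA)w_{l-1}.
\end{equation}
Let $\one_j$ be the indicator that $\|\Delta_i\|_2\le n$ at the starting times of segments $1,\dots,j$. It is nonincreasing in $j$. Let $\omega_j=\E_{s_k}[\one_j\|w_j\|_2]$, with $\omega_0=0$. Both $\one_l$ and $w_{l-1}$ are known at the start of segment $l$, so Lemma \ref{lem:seg} and \eqref{eq:unroll} give
\[
\omega_j\le C+C\sum_{l=1}^j\gamma^{j-l}\big(\sqrt{d/R_l}+\rho\big)(1+\omega_{l-1}).
\]
By \eqref{eq:Rj} and $\rho^2\le c_1n^{1-2\alpha}$, we have $\sqrt{d/R_l}+\rho\lesssim\sqrt{c_1}$. For small $c_1$, induction on $j$ gives $\max_{j\le m}\omega_j\lesssim1$.

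Now apply the first bound of Lemma \ref{lem:seg} in \eqref{eq:unroll}. For every deterministic unit vector $u$,
\[
\E_{s_k}[\one_m|u^\top(w_m-A^{-1}v)|]\lesssim\gamma^m+\sum_{l=1}^m\gamma^{m-l}\big((m+1-l)\sqrt{K/T}+\rho\big)\lesssim\sqrt{K/T}+\rho .
\]
Next,
\[
u^\top(P_{m+1}W_m-GA^{-1})v=u^\top(P_{m+1}-G)w_m+(Gu)^\top(w_m-A^{-1}v).
\]
After multiplication by $\one_{m+1}$, both terms have conditional $L^1$ norm $O(\sqrt{K/T}+\rho)$. For the first, use Lemma \ref{lem:seg} and $\omega_m\lesssim1$. For the second, use the preceding bound and $\|G\|\lesssim1$. Exchanging $u$ and $v$ handles $W_m^\top P_{m+1}-A^{-1}G$. By \eqref{eq:lyap}, Lemma \ref{lem:med} applies with $\cE_k=\{\one_{m+1}=1\}$.
\end{proof}

\section{Supplement to Section \ref{sec:mm}}
\subsection{Technical lemmas}
We use Birg\'e's inequality \cite[Corollary 2.18]{Mas}: for probability measures $\QQ_0,\dots,\QQ_J$ and disjoint events $B_0,\dots,B_J$,
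\[
\min_j\QQ_j(B_j)\le\max\Big\{\frac{2e}{2e+1},\ \frac{J^{-1}\sum_{j=1}^J\KL(\QQ_j\|\QQ_0)}{\log(1+J)}\Big\}.
\]

\begin{lemma}\label{lem:test}
Suppose there are $J+1$ priors on $\mathcal P$, under each of which $(\Sigma_{11},\dots,\Sigma_{JJ})$ is a constant vector, and that these vectors are at least $\epsilon$ apart in maximum norm. Let $\PP_0,\dots,\PP_J$ be the resulting laws of the trajectory. If there are laws $\QQ_j$ with $\TV(\PP_j,\QQ_j)\le0.05$ and $\KL(\QQ_j\|\QQ_0)\le\frac12\log(1+J)$ for all $j$, then $\cR(J)\ge\epsilon/20$.
\end{lemma}
\begin{proof}
Let $B_j$ be the event that the estimate is at distance less than $\epsilon/2$ from the $j$-th vector. Some $j$ has $\QQ_j(B_j)\le0.85$, and hence $\PP_j(B_j)\le0.9$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $\lambda,\lambda'\in[1,2]$, $a_0=0$, and $a_i=(1-\eta_i\lambda)(1-\eta_i\lambda')a_{i-1}+\eta_i^2p_i$. Then $|a_i|\le2\eta_i\max_j|p_j|$. If also $|p_i|,|p|\lesssim1$ and $\sum_{i=1}^n\eta_i|p_i-p|\lesssim\log n$, then
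\[
\sum_{i=1}^n\Big|a_{i-1}-\frac{p\,\eta_i}{\lambda+\lambda'}\Big|\lesssim\log n .
\]
\end{lemma}
\begin{proof}
Since $\eta_{i-1}=\eta_i+\kappa_i\eta_i\eta_{i-1}$ and $\kappa_i\le1/2$, we have $2(1-\eta_i)\eta_{i-1}+\eta_i^2\le2\eta_i$. The first claim follows by induction. Now put $\tilde a_i=a_i/\eta_i-p/(\lambda+\lambda')$. The recursion and the first claim give
\[
|\tilde a_i|\le(1-\eta_i(\lambda+\lambda'))|\tilde a_{i-1}|+\eta_i|p_i-p|+C\eta_i(\eta_i+\kappa_i).
\]
Since $\sum\eta_i(\eta_i+\kappa_i)\lesssim\log n$, summing yields $\sum\eta_i|\tilde a_{i-1}|\lesssim\log n$. Finally, the $i$-th term in the claim is at most $2\eta_i|\tilde a_{i-1}|+C(\eta_{i-1}-\eta_i)$.
\end{proof}

By the \emph{Gaussian problem} with matrix $I\preceq A\preceq2I$ we mean
\[
f(x,\zeta)=\tfrac12x^\top Ax-\zeta^\top x,\qquad\zeta\sim\cN(0,I),\qquad x_0=0 .
\]
It belongs to $\mathcal P$, with $H=0$ and $\Sigma=A^{-2}$. Put $w_i=x_{i-1}-g_i=\zeta_i-(A-I)x_{i-1}$. Since $x_i=(1-\eta_i)x_{i-1}+\eta_iw_i$, observing the trajectory is equivalent to observing $w=(w_1,\dots,w_n)$. In the scalar case $A=\lambda$, write the law of $w$ as $\cN(0,I_n+\Gamma_\lambda)$.

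\begin{lemma}\label{lem:gram}
Let $\lambda,\lambda'\in[1,21/20]$ and $\phi(\lambda)=(1-\lambda^2)/(2\lambda)$. Then $\|\Gamma_\lambda\|\le0.15$ and
\[
\tr(\Gamma_\lambda\Gamma_{\lambda'})=2t_n\frac{\phi(\lambda)\phi(\lambda')}{\lambda+\lambda'}+O(\log n).
\]
\end{lemma}
\begin{proof}
We have $w=(I-(\lambda-1)R)\zeta$, where $R_{ij}=\eta_j\prod_{l=j+1}^{i-1}(1-\eta_l\lambda)$ for $j<i$ and $R_{ij}=0$ otherwise. The row sums of $R$ are at most $1$ by telescoping. Write the $j$-th column sum as $\eta_jy_j$. Then $y_n=0$ and $y_{j-1}\le1+(1-\eta_j)y_j$, so backward induction and $\kappa_j\le1/2$ give $y_j\le2/\eta_j$. Thus $\|R\|\le\sqrt2$ by Schur's test, and $\|\Gamma_\lambda\|\le2\sqrt2/20+2/400\le0.15$.

Let $v_i=\E x_i^2$. It obeys the recursion of Lemma \ref{lem:rec} with $\lambda'=\lambda$ and $p_i=1$. The diagonal entries of $\Gamma_\lambda$ are $(\lambda-1)^2v_{i-1}=O(\eta_i)$, and they contribute $O(1)$ to the trace. For $i>j$, we have $\E w_iw_j=(1-\lambda)\E x_{i-1}w_j$, which gives
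\[
(\Gamma_\lambda)_{ij}=\eta_j\phi_j(\lambda)\prod_{l=j+1}^{i-1}(1-\eta_l\lambda),\qquad\phi_j(\lambda)=(1-\lambda)\Big(1+(1-\lambda)(1-\eta_j\lambda)\frac{v_{j-1}}{\eta_j}\Big).
\]
By Lemma \ref{lem:rec}, $|\phi_j(\lambda)|\lesssim1$ and $\sum_j\eta_j|\phi_j(\lambda)-\phi(\lambda)|\lesssim\log n$. The numbers $a_{i-1}=\sum_{j<i}(\Gamma_\lambda)_{ij}(\Gamma_{\lambda'})_{ij}$ obey the same recursion, with $p_i=\phi_i(\lambda)\phi_i(\lambda')$. The trace equals $2\sum_{i=1}^na_{i-1}+O(1)$, so a second application of Lemma \ref{lem:rec} finishes the proof.
\end{proof}

The next lemma supplies the weights. For $m\ge1$ set
\[
\lambda_k=1+\frac{1+k/m}{40},\qquad1\le k\le m .
\]

\begin{lemma}\label{lem:cauchy}
There are real numbers $\psi_1,\dots,\psi_m$ with $\sum_k|\psi_k|\le500^m$ and
\[
\sum_{k,l}\frac{\psi_k\psi_l}{\lambda_k+\lambda_l}=\sum_k\frac{\psi_k}{\lambda_k}=2\sum_k\frac1{\lambda_k}\in[m,2m].
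\]
\end{lemma}
\begin{proof}
Let $B(z)=\prod_k(\lambda_k-z)/(\lambda_k+z)$. The function $(1-B(z))/z$ is regular at $0$ and vanishes at infinity. Its partial fraction expansion is
\[
\frac{1-B(z)}z=\sum_k\frac{\psi_k}{z+\lambda_k},\qquad\psi_k=2\prod_{l\ne k}\frac{\lambda_l+\lambda_k}{\lambda_l-\lambda_k}.
\]
Setting $z=\lambda_l$ gives $\sum_k\psi_k/(\lambda_k+\lambda_l)=1/\lambda_l$, which implies the first identity. Letting $z\to0$ gives the second. Finally, $|\psi_k|\le2(84m)^{m-1}/((k-1)!\,(m-k)!)$. Hence $\sum_k|\psi_k|\le2(168m)^{m-1}/(m-1)!\le500^m$.
\end{proof}

\subsection{Hiding the eigenvectors}
Let $\nu_1,\dots,\nu_m\ge0$ with $|\nu|=\sum_k\nu_k\le1$. Complete $(\sqrt{1-|\nu|},\sqrt{\nu_1},\dots,\sqrt{\nu_m})$, as a first row, to an orthogonal matrix. Its last $m$ columns are orthonormal vectors $o_k=(\sqrt{\nu_k},o_k')\in\R^{1+m}$. For $p\ge m$, let $\Omega$ be uniformly distributed among $p\times m$ matrices with orthonormal columns, and put $\widetilde\Omega=\diag(1,\Omega)$. Consider the Gaussian problem in dimension $1+p$ with
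\begin{equation}\label{eq:A}
A=I+\sum_{k=1}^m(\lambda_k-1)(\widetilde\Omega o_k)(\widetilde\Omega o_k)^\top,\qquad\text{so that}\qquad\Sigma_{11}=1+\sum_{k=1}^m\nu_k(\lambda_k^{-2}-1).
\end{equation}
Let $\PP_\nu$ be the law of $w$, averaged over $\Omega$. Order the entries of $w$ by coordinate, and let
\[
\Gamma^\nu=\sum_k\nu_k\Gamma_{\lambda_k},\qquad C_0=\diag(I_n+\Gamma^\nu,\,I_{pn}),\qquad\QQ_\nu=\cN(0,C_0).
\]
Under $\QQ_\nu$ the first coordinate has its true law, and all other coordinates are independent white noise.

\begin{lemma}\label{lem:hide}
$\TV(\PP_\nu,\QQ_\nu)^2\lesssim m^2|\nu|T/\sqrt p+m^3T/p$.
\end{lemma}
\begin{proof}
Given $\Omega$, the projections of $w$ on an orthonormal eigenbasis of $A$ are independent scalar problems. So $w$ is centered Gaussian with covariance $C_\Omega=I+\sum_k(\widetilde\Omega o_k)(\widetilde\Omega o_k)^\top\otimes\Gamma_{\lambda_k}$. It follows that
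\[
C_0^{-1/2}C_\Omega C_0^{-1/2}=I+(\widetilde\Omega\otimes I_n)E(\widetilde\Omega\otimes I_n)^\top,\qquad E=\begin{pmatrix}0&B^\top\\B&D\end{pmatrix},
\]
where
\[
B=\Big(\sum_k\sqrt{\nu_k}\,o_k'\otimes\Gamma_{\lambda_k}\Big)(I+\Gamma^\nu)^{-1/2},\qquad D=\sum_ko_k'o_k'^\top\otimes\Gamma_{\lambda_k}.
\]
The two sums and $\Gamma^\nu$ are blocks of $\sum_ko_ko_k^\top\otimes\Gamma_{\lambda_k}$, whose norm is at most $0.15$. Hence $\|E\|\le1/3$. Lemma \ref{lem:gram} gives $\|\Gamma_{\lambda_k}\|_F^2\lesssim T$, so $\|B\|_F^2\lesssim m|\nu|T$ and $\|E\|_F^2\lesssim mT$.

For symmetric $E_1,E_2$ of norm at most $1/3$, the product of the likelihood ratios of $\cN(0,I+E_1)$ and $\cN(0,I+E_2)$ with respect to $\cN(0,I)$ has mean $\det(I-E_1E_2)^{-1/2}$, by Gaussian integration. Let $\Omega'$ be an independent copy of $\Omega$ and $\Theta=\Omega^\top\Omega'$. Using $\det(I-XY)=\det(I-YX)$, we obtain
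\[
1+\chi^2(\PP_\nu\|\QQ_\nu)=\E\det(I-EE_\Theta)^{-1/2}.
\]
Here $E_\Theta$ is $E$ with $B$ replaced by $(\Theta\otimes I_n)B$ and $D$ by $(\Theta\otimes I_n)D(\Theta\otimes I_n)^\top$. Since $\|\Theta\|\le1$ and the upper left block of $E$ vanishes,
\[
\tr(EE_\Theta)\le2\|\Theta\|\|B\|_F^2+\|\Theta\|^2\|D\|_F^2,\qquad\|EE_\Theta\|_F^2\le\|\Theta\|^2\|E\|_F^2 .
\]
For $\|X\|\le1/2$, the power series of the logarithm gives $-\log\det(I-X)\le\tr X+\|X\|_F^2$. Therefore
\[
1+\chi^2(\PP_\nu\|\QQ_\nu)\le\E\exp\big\{CmT(|\nu|\|\Theta\|+\|\Theta\|^2)\big\}.
\]
Each entry of $\Theta$ is distributed as a coordinate of a uniform unit vector in $\R^p$. Its even moments are at most those of $\cN(0,1/p)$, so $\E e^{p\Theta_{kl}^2/4}\le\sqrt2$. By convexity, $Z=\sqrt p\,\|\Theta\|_F/(2m)$ satisfies $\E e^{Z^2}\le\sqrt2$. The exponent above is at most $\epsilon(1+Z^2)$, with $\epsilon=C'(m^2|\nu|T/\sqrt p+m^3T/p)$. If $\epsilon\le1$, Jensen's inequality gives $\TV^2\le\chi^2\le(e\sqrt2)^\epsilon-1\le3\epsilon$. If $\epsilon>1$, the claim is trivial.
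\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
For the upper bounds, apply Theorem \ref{thm:bm} with $b=b_0$, and Theorem \ref{thm:reg}. Let $\cV$ consist of the relevant pairs of coordinate vectors, and take the least admissible $K$. Then $K\asymp\log(2J)\lesssim\log n$. The loss $\|\cdot\|_\infty$ dominates the diagonal loss, and $\cR(J)$ is nondecreasing in $J$. It therefore remains to prove three lower bounds.

\paragraph{The bound $\sqrt{\log(2J)/T}$.}
We extend the two-point argument of \cite{NH,BNS}. Take the Gaussian problems with $A_0=I$ and $A_j=I+\theta\be_j\be_j^\top$, where $\theta^2=c\log(1+J)/T$. By the chain rule and Lemma \ref{lem:rec},
\[
\KL(\PP_j\|\PP_0)=\frac{\theta^2}2\sum_{i=1}^n\E_{\PP_j}(\be_j^\top x_{i-1})^2\le\theta^2t_n .
\]
The diagonals of $A_j^{-2}$ are separated by order $\theta$. For small $c$, Lemma \ref{lem:test} applies with $\QQ_j=\PP_j$.

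\paragraph{The bound $\sqrt{\log(2J)\log n/T}$ for $d\ge T^{1+\delta}$.}
We may assume $\delta\le1$. Set
\[
J'=\min\{J,\lfloor T^{\delta/10}\rfloor\},\quad p=\lfloor T^{1+4\delta/5}\rfloor,\quad m=\Big\lfloor\frac{\delta\log T}{10\log500}\Big\rfloor,\quad\theta^2=\frac{c\log(1+J')}{mT}.
\]
Then $J'(1+p)\le d$, $m\asymp\log n$, $\log(1+J')\asymp\log(2J)$ and $\theta\lesssim T^{-1/2}$. Let $\sigma_k=\theta\psi_k/\phi(\lambda_k)$, and let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\sigma$. Since $|\phi(\lambda_k)|\gtrsim1$, Lemma \ref{lem:cauchy} gives
\[
|\nu^+|+|\nu^-|=\sum_k|\sigma_k|\lesssim T^{-1/2+\delta/10}.
\]
By \eqref{eq:A} and Lemma \ref{lem:cauchy}, the values of $\Sigma_{11}$ for $\nu^+$ and $\nu^-$ differ by
\begin{equation}\label{eq:sep}
\sum_k\sigma_k(\lambda_k^{-2}-1)=2\theta\sum_k\frac{\psi_k}{\lambda_k}\ge2\theta m\asymp\sqrt{\frac{\log(2J)\log n}T}.
\end{equation}
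The laws $\QQ_{\nu^+}$ and $\QQ_{\nu^-}$ differ only in the first coordinate, and $\|\Gamma^{\nu^\pm}\|\le0.15$. The formula for Gaussian relative entropy, together with Lemmas \ref{lem:gram} and \ref{lem:cauchy}, gives
\[
\KL(\QQ_{\nu^+}\|\QQ_{\nu^-})\le\Big\|\sum_k\sigma_k\Gamma_{\lambda_k}\Big\|_F^2\le4mt_n\theta^2+C\Big(\sum_k|\sigma_k|\Big)^2\log n\le\tfrac12\log(1+J')
\]
for small $c$ and large $n$. Lemma \ref{lem:hide} gives $\TV(\PP_{\nu^\pm},\QQ_{\nu^\pm})\lesssim m^{3/2}T^{-3\delta/20}$.

Now choose $J'$ disjoint blocks of $1+p$ coordinates, such that coordinate $j$ is the first coordinate of block $j$. Let $A$ be block diagonal, with independent blocks of the form \eqref{eq:A} and the identity on the unused coordinates. Under prior $0$, every block uses $\nu^-$. Under prior $j\ge1$, block $j$ uses $\nu^+$ and the others use $\nu^-$. Define $\QQ_j$ by replacing each block law $\PP_{\nu^\pm}$ with $\QQ_{\nu^\pm}$. Then
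\[
\TV(\PP_j,\QQ_j)\lesssim J'm^{3/2}T^{-3\delta/20}\le m^{3/2}T^{-\delta/20}\to0,
\]
and $\KL(\QQ_j\|\QQ_0)=\KL(\QQ_{\nu^+}\|\QQ_{\nu^-})$ for $j\ge1$. Lemma \ref{lem:test} and \eqref{eq:sep} give the required lower bound on $\cR(J')\le\cR(J)$.

\paragraph{The bound $\rho$.}
If $d\le2\log n$, then $\rho\lesssim T^{-1/2}$ because $\alpha>1/2$, and the first bound suffices. So let $d>2\log n$, and put $\epsilon=\sqrt{dh}/10\le1/4$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. With $x_0=\be_1$ and $\zeta\sim\cN(0,I)$, consider
\[
f_0(x,\zeta)=\tfrac12\|x\|_2^2-\zeta^\top x,\qquad f_1(x,\zeta)=f_0(x,\zeta)-a\epsilon\,\chi(\|x\|_2^2/\epsilon^2)\,\zeta^\top x .
\]
Both have $F(x)=\|x\|_2^2/2$. With $y=\|x\|_2^2/\epsilon^2$, the noise of $f_1$ is $B(x)\zeta$, where
\[
B(x)=I+a\epsilon\{\chi(y)I+2\chi'(y)xx^\top/\epsilon^2\}.
\]
We have $\|B(x)-I\|\le Ca\epsilon$ and $\|B(x)-B(0)\|\le Ca\epsilon\min\{y,1\}\le Ca\|x\|_2$. For a small absolute constant $a>0$, both problems therefore lie in $\mathcal P$. Their values of $\Sigma_{11}$ are $1$ and $(1+a\epsilon)^2$, which differ by order $\rho$.

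If driven by the same samples, the two trajectories coincide until they enter the ball of radius $\epsilon$ about the origin. Under $f_0$ we have $x_i\sim\cN(\beta_i\be_1,v_iI)$, where $\beta_i=\prod_{l=1}^i(1-\eta_l)$ and $v_i=\sum_{j=1}^i\eta_j^2\prod_{l=j+1}^i(1-\eta_l)^2$. Telescoping $1-\beta_i^2$ and using Lemma \ref{lem:rec} gives
\[
\tfrac h2(1-\beta_i^2)\le v_i\le2\eta_i\le\frac1{32d}.
\]
If $\beta_i\ge1/2$, the first coordinate alone gives $\Pr(\|x_i\|_2\le\epsilon)\le e^{-1/(32v_i)}\le e^{-d}$. If $\beta_i<1/2$, then $v_i\ge h/4$. Multiplying the volume of the ball by the maximum of the density gives
\[
\Pr(\|x_i\|_2\le\epsilon)\le\Big(\frac{e\epsilon^2}{dv_i}\Big)^{d/2}\le\Big(\frac e{25}\Big)^{d/2}\le e^{-d}.
\]
Hence $\TV(\PP_0,\PP_1)\le ne^{-d}\le1/n$. Lemma \ref{lem:test}, with $J=1$ and $\QQ_0=\QQ_1=\PP_0$, gives $\cR(1)\gtrsim\rho$. \qed

\end{document}
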